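# Noise versus Prices in a Marketplace for Data: A Near-Linear Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data marketplace of Agarwal, Dahleh and Sarkar degrades the features on sale as a function of the buyer's bid and charges Myerson's payment. Its authors ask whether a take-it-or-leave-it price per feature is optimal, and what can be gained by degrading different features differently. We study both questions for buyers who run linear regression and value its population $R^2$. As in their model, a price is a bid threshold for receiving a feature. We prove: (i) noise with one common scale is equivalent, for every buyer, to a lottery over per-feature prices; (ii) with two separately adjustable noise levels, the worst-case advantage of noise over per-feature prices is exactly $K/2$ for $K\ge2$ possible values, and $(\frac12+o(1))\ln H$ for values in $[1,H]$, and further levels increase neither bound; (iii) with $M$ features the advantage is at most $M$, and it can be $\Omega(M/(\log\log M)^2)$ using $O(\log\log M)$ levels. The lower bounds come from markets with nearly collinear features, in which noise extracts almost the entire surplus.

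## 1 Introduction

**Why Sell Noisy Data?** In the marketplace of Agarwal, Dahleh and Sarkar [2], a buyer brings a prediction task and bids for accuracy. A low bid is served with noisy features. For an ordinary good, such degradation earns no more than a posted price [15]. Data differs because the same degraded features serve some tasks better than others.

**Would One Price per Feature Suffice?** Remark 4.3 of [2] shows that a single price can be suboptimal, and leaves open whether a separate price for each feature is optimal. Remark 4.2 and Section 5.3 of [2] ask for better allocation functions, noting that theirs scales all the noise together. Per-feature prices can already separate buyers by task, so it is plausible that noise adds little to them.

For regression, we show that commonly scaled noise adds nothing to per-feature prices. Separately scaled noise can multiply the revenue by nearly the number of features.

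### 1.1 Overview of Contributions

**One Noise Level. An Exact Equivalence.** Every allocation function with one noise level, including both examples in [2], is reproduced in expectation by a random list of per-feature prices (Theorem 5.1). The same lottery works for all tasks and bids.

**Two Noise Levels. Exact Worst-Case Gaps.** For every finite set of values, we determine the supremum of the ratio between the revenues of noise and of prices. It equals the largest advantage of perfect price discrimination over discrimination with two prices. Two noise levels suffice to approach it (Theorem 5.2).

**Number of Features. A Near-Linear Lower Bound.** The ratio never exceeds $M$. We construct markets in which it is $\Omega(M/(\log\log M)^2)$ (Theorem 5.3). This construction is the main technical contribution.

### 1.2 Motivating Example with Four Features

Let $\xi_1,\dots,\xi_4$ be independent standard Gaussians. Buyer $i$ wants to predict $\xi_i$ and has value $\mu_i$, where $0<\mu_1<\dots<\mu_4$. For small $\epsilon>0$, the features are
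$$X_1=\xi_1+\epsilon\xi_4,\qquad X_2=\xi_1+\xi_2,\qquad X_3=\xi_1-\xi_2,\qquad X_4=\xi_2+\epsilon^2\xi_3 .$$
Consider the following allocation:

1. A bid of $\mu_1$ receives $X_1$ with noise of variance $\epsilon$.
2. A bid of $\mu_2$ also receives $X_2$ and $X_3$.
3. A bid of $\mu_3$ also receives $X_4$.
4. A bid of $\mu_4$ receives everything without noise.

As $\epsilon\to0$, a bid of $\mu_i$ reveals exactly $\xi_1,\dots,\xi_i$, so each buyer pays her full value.

A price list imitating this must give only $X_1$ to the bid $\mu_1$, and three features to the bid $\mu_3$. But any three noiseless features that include $X_1$ reveal $\xi_4$. The noise on $X_1$ therefore does almost no harm when it is first sold, and it protects a later sale. Our construction amplifies this effect.

### 1.3 Literature Review

**Selling Information.** Noise is a classical instrument for selling information [1,4], and it is used to price trained models in [7]. Bergemann, Cai, Velegkas and Zhao [5] compare optimal menus with the sale of complete information.

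The closest model other than [2] is that of Li, Ravi, Singh, Yi and Zhang [13]. There, buyers with private Gaussian regression tasks choose from a menu of experiments. They show that a single product can lose a factor equal to the number of types, and that noiseless linear combinations of the data are optimal in high dimension. In our setting the task is known to the market, only the given features are sold, and the benchmark has a separate price for each of them.

**Simple versus Optimal Pricing.** Chaudhury, Garg, Sharma and Song [6] study prices per dataset for budget-constrained buyers with additive values, and compare linear with nonlinear prices. For buyers with multidimensional private values, lotteries can beat deterministic menus by unbounded factors [12]. Our gap has a different source, since the only private parameter is a scalar and randomizing over price lists gains nothing.

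**Tools.** Theorem 5.1 combines two known facts about determinantal sampling: an expected-projection formula (see Dereziński, Khanna and Mahoney [8]) and Lyons's domination theorem [14]. The lower bounds use three classical ideas:

- the electrical interpretation of least squares (see [3]);
- the passage from minors to their leading exponents [9];
- weight shifts for spanning trees with prescribed colours [10,11].

To our knowledge, the construction and the resulting separations are new.

## 2 The Model - Participants and Dynamics

We specialize the model of [2] to linear regression with population accuracy.

### 2.1 Sellers

**Features.** The features $X_1,\dots,X_M$ are random variables of finite variance. After centring, we identify them with vectors $x_1,\dots,x_M$ that span a Euclidean space whose inner product is covariance. For $S\subseteq[M]$, let $P_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$.

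### 2.2 Buyers

**Task and Value.** A buyer has a task $Y$ of variance one and a private value $\mu>0$ per unit of gain. We write $\eta$ for the projection of $Y$ onto the feature space. As in [2], she cannot alter her task.

**Gain.** Her gain is the $R^2$ of the best affine predictor of $Y$ from the allocated features.

A *market* consists of the features and a finitely supported distribution of pairs $(Y,\mu)$. Its *surplus* is $\mathbb E[\mu\|\eta\|^2]$.

### 2.3 Marketplace

**Allocation Function.** A *schedule* is a coordinatewise nondecreasing, right-continuous map $y:\mathbb R_+\to[0,\infty]^M$. A bid $b$ receives each $X_j$ with independent noise of variance $1/y_j(b)$. Precision $0$ withholds a feature, and precision $\infty$ delivers it exactly. As in [2], the allocation does not depend on the task.

By the Woodbury identity, the gain at precisions $y$ is $\eta^\top Q(y)\eta$, where
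$$Q(y)=I-\Big(I+\sum_j y_jx_jx_j^\top\Big)^{-1}. \tag{1}$$
Infinite precisions are handled by monotone limits. The matrix $Q(y)$ is nondecreasing in $y$ in the semidefinite order. Hence each buyer's gain $G(b)=\eta^\top Q(y(b))\eta$ is nondecreasing in her bid.

**Revenue Function.** A bid $b$ is charged Myerson's payment
$$b\,G(b)-\int_0^bG(z)\,dz. \tag{2}$$
Bidding $b=\mu$ is then optimal [2,15]. The revenue of a schedule is the expected payment under truthful bids.

## 3 Benchmarks for the Marketplace

**Definition 3.1 (Price List).** A price list $p\in[0,\infty]^M$ is the schedule that delivers $X_j$ exactly when $b\ge p_j$ and withholds it otherwise.

Under (2), features are added in order of price. Each delivered feature costs $p_j$ times its marginal gain. Prices are thus per unit of accuracy, as in Remark 4.3 of [2].

**Definition 3.2 (Noise Levels).** A schedule has $q$ levels if the features can be split into at most $q$ groups so that $y_j(b)=\alpha_jt_g(b)$ for each feature $j$ in group $g$. Here the $\alpha_j\in(0,\infty)$ are constants.

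Let $\mathrm{Rev}_{\rm price}$, $\mathrm{Rev}_q$ and $\mathrm{Rev}_{\rm noise}$ be the suprema of revenue over price lists, over $q$-level schedules, and over all schedules, respectively.

**Remark 3.1.** Both allocation functions of [2] have one level. For the Gaussian perturbation in its Example 4.1, take $t(b)=1/(\sigma^2(p-b)_+^2)$.

Its Example 4.2 keeps each entry with probability $r=\min(b/p,1)$ and otherwise sets it to zero. Dividing by $r$ gives $X_j$ plus an error of variance $\mathbb E[X_j^2](1-r)/r$. These errors are uncorrelated with each other, with the features and with the task. For regression, this is the schedule with $\alpha_j=1/\mathbb E[X_j^2]$ and $t=r/(1-r)$.

**Definition 3.3 (Two-Price Ratio).** For a finite set $\mathcal B\subset(0,\infty)$ and a nonzero finite measure $\nu$ on $\mathcal B$, let
$$W(\nu)=\sum_{b\in\mathcal B}b\,\nu(b),\qquad R(\nu)=\max_{p\le p'\text{ in }\mathcal B}\big(p\,\nu[p,p')+p'\,\nu[p',\infty)\big).$$
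Define $\Gamma(\mathcal B)=\sup_\nu W(\nu)/R(\nu)$.

A seller who observes each value earns $W(\nu)$. If she may use only two prices, she earns $R(\nu)$.

## 4 Marketplace Construction

### 4.1 Features from a Network

A *network* is a multigraph on nodes $V\cup\{\bot\}$ with integer edge weights $w_e$. Its edges are of two kinds:

- Each $u\in V$ has one *prior edge* to $\bot$, whose weight we also denote by $w_u$.
- Every other edge has a colour in $\{0,\dots,D\}$. The coloured edges connect all the nodes.

Some nodes are *terminals*, and their prior edges have weight $0$. The other nodes of $V$ are *hidden*. To break ties, we number the edges $1,2,\dots$ and put $\tilde w_e=w_e+2^{-i-1}$ for the $i$th edge.

Let $\lambda$ be a large parameter, and let $(\xi_u)_{u\in V}$ be independent standard Gaussians. Put $Z_u=\lambda^{-\tilde w_u}\xi_u$ and $Z_\bot=0$. Each coloured edge $e=uu'$ gives a measurement
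$$F_e=\lambda^{\tilde w_e}(Z_u-Z_{u'}).$$

For each colour $d$, let $F^{(d)}$ be the vector of its measurements. Fix an orthogonal matrix $O_d$ of matching size whose square minors are all nonzero. Such a matrix exists because each minor is a nonzero analytic function on the connected special orthogonal group. **The features of colour $d$ are the entries of $O_dF^{(d)}$.**

Noise of equal variance on one colour is unaffected by this rotation. A price list, however, loses the ability to select edges. In the limit $\lambda\to\infty$, it controls only how many features of each colour it sells (Lemma C.2).

### 4.2 Ladders and Walls

Fix $D\ge1$ and integers $n=n_0>n_1>\dots>n_D=1$, each dividing its predecessor. The terminals are $0,\dots,n-1$.

A *block of depth $d$* is a set of terminals with the same value of $\lfloor v/n_d\rfloor$. Its *children* are the blocks of depth $d+1$ inside it. Define
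$$\theta_d(v)=100n^2\,n_d\lfloor v/n_d\rfloor+10n\sum_{j=0}^d\lfloor v/n_j\rfloor .$$
This function is nondecreasing in $v$ and constant on blocks of depth $d$. Also $\theta_0=0$.

Every hidden node has prior weight $-200n^3$. The network consists of the following gadgets, which share only the node $\bot$.

**Ladders.** The ladder of terminal $v$ has nodes $z_0=v,z_1,\dots,z_D$ and the following coloured edges.

| Edge | Endpoints | Colour | Weight |
|---|---|---|---|
| rail $d$, for $d<D$ | $z_d,\ z_{d+1}$ | $d$ | $-\theta_d(v)+v+1$ |
| rung $d$, for $d<D$ | $z_d,\ \bot$ | $d$ | $-\theta_d(v)+v-n$ |
| rung $D$ | $z_D,\ \bot$ | $D$ | $-\theta_D(v)+v+1$ |

Every ladder edge of colour $d$ has weight within $n$ of $-\theta_d(v)$.

**Walls.** For each $d<D$ and each $1\le i<n_d/n_{d+1}$, there is a *wall of depth $d$* at position
$$\omega=100n^2\,n_{d+1}\,i-50n^2 .$$
It consists of $4n_d$ hidden nodes. Each is joined to $\bot$ by an edge of colour $d$ and weight $\omega$, and by an edge of colour $d+1$ and weight $0$.

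The number of features is therefore
$$n(2D+1)+\sum_{d<D}8n_d\,(n_d/n_{d+1}-1). \tag{3}$$

### 4.3 Buyers and Allocation Function

Buyer $v$ has task $\xi_v$ and value $\mu_v$, where $0<\mu_0\le\dots\le\mu_{n-1}$. We use the following schedule, which has $D+1$ levels.

> **Schedule $y^*$.** If $b<\mu_0$, deliver nothing. Otherwise let $t=\max\{v:\mu_v\le b\}$, and give every feature of colour $d$ the precision $\lambda^{2\theta_d(t)}$.

In the limit, this schedule reveals the terminals in increasing order (Lemma E.1). Moving from one child of a block to the next crosses a wall, where colour $d+1$ takes over many nodes from colour $d$. A price list could follow this move only by withdrawing features of colour $d$. Lemma D.3 makes this precise.

## 5 Main Results

All statements concern the regression model of Section 2. Ratios are taken over markets of positive surplus.

### 5.1 One Noise Level

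**Theorem 5.1.** *Fix the features and a one-level schedule. There is a random price list that gives every task, at every bid, the same expected gain and the same expected payment as the schedule. In particular, $\mathrm{Rev}_1\le\mathrm{Rev}_{\rm price}$ in every market.*

See Appendix A for the proof.

### 5.2 Two Noise Levels

**Theorem 5.2.** *Let $\mathcal B\subset(0,\infty)$ be finite and nonempty.*

1. *Every market with values in $\mathcal B$ satisfies $\mathrm{Rev}_{\rm noise}\le\Gamma(\mathcal B)\,\mathrm{Rev}_{\rm price}$.*
2. *For every $\delta>0$, there is a market with values in $\mathcal B$ in which a two-level schedule earns at least a $1-\delta$ fraction of the surplus and at least $(\Gamma(\mathcal B)-\delta)\,\mathrm{Rev}_{\rm price}$.*

**Corollary 5.1.** *The supremum of $\mathrm{Rev}_{\rm noise}/\mathrm{Rev}_{\rm price}$ over markets with at most $K\ge2$ distinct values is $K/2$. Over markets with values in $[1,H]$, it is $(\frac12+o(1))\ln H$ as $H\to\infty$. Both statements also hold with $\mathrm{Rev}_2$ in place of $\mathrm{Rev}_{\rm noise}$.*

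See Appendices B and E for the proofs. Thus per-feature prices are always optimal among schedules when there are two values, and they can fail when there are three. In the two-level schedule $y^*$, one group has the same noise at every bid that is served.

### 5.3 Number of Features

**Theorem 5.3.**

1. *In every market with $M$ features, a single price for all features earns at least $\mathrm{Rev}_{\rm noise}/M$.*
2. *There is a constant $C>0$ with the following property. For every sufficiently large $M$, there is a market with $M$ features in which a schedule with $O(\log\log M)$ levels earns at least $99\%$ of the surplus and at least*
$$\frac{M}{C(\log\log M)^2}\;\mathrm{Rev}_{\rm price}.$$

See Appendices B and E for the proof.

Suppose that buyers are drawn independently from the market of part 2. By Theorem 5.1, any rule that picks a one-level schedule or a price list before each arrival earns at most $\mathrm{Rev}_{\rm price}$ per buyer in expectation. This covers the zero-regret algorithm of [2] with either of its allocation functions. One fixed truthful schedule beats all such rules by a factor of $M^{1-o(1)}$.

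**Remark 5.1.** The lower bounds take $\lambda$ large, so their features are nearly collinear. Theorem 5.3 also uses an exponentially large range of values. By Corollary 5.1, any example needs a range exponential in its gap.

## 6 Conclusion

**Contributions.** For regression buyers, per-feature prices capture everything that commonly scaled noise can earn. They need not capture any constant fraction of what two noise levels can earn. We determined the worst-case loss exactly in the number of values, asymptotically in their range, and up to a factor of $O((\log\log M)^2)$ in the number of features.

**Future Work.** Three questions remain: (i) whether the gap can be linear in $M$; (ii) how large it can be for well-conditioned features; (iii) whether an analogue of Theorem 5.1 holds for predictors trained on finite samples.

## A One Noise Level - Proof of Theorem 5.1

Let $L$ be the Gram matrix of the features, and let $L_S$ be its principal submatrix on $S$. The following identity is known [8], and we include its short proof.

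**Lemma A.1.** *Let $y$ be finite, and draw $S$ with probability proportional to $\det(L_S)\prod_{j\in S}y_j$. Then $\mathbb E P_S=Q(y)$. Consequently, for every $y\in[0,\infty]^M$, the matrix $Q(y)$ is a convex combination of the $P_S$.*

*Proof.* Put $A=\sum_jy_jx_jx_j^\top$. By Cauchy–Binet, the weights of the sets $S$ sum to $\det(I+A)$. Apply the same identity after adding a vector $\eta$ with precision one, and subtract. This gives
$$\sum_S\det(L_S)\Big(\prod_{j\in S}y_j\Big)\|(I-P_S)\eta\|^2=\det(I+A+\eta\eta^\top)-\det(I+A).$$
The right side equals $\det(I+A)\,\eta^\top(I+A)^{-1}\eta$, which proves the first claim. The second follows because the convex hull of the $P_S$ is closed. ∎

*Proof of Theorem 5.1.* Rescale the features so that every $\alpha_j=1$. Let $\mathcal D_t$ be the law in Lemma A.1 for $y=(t,\dots,t)$. It is continuous in $t\in[0,\infty)$, and it is determinantal with marginal kernel $tL(I+tL)^{-1}$.

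Lyons [14, Theorem 8.1] shows that if two kernels commute and satisfy $0\preceq K_1\preceq K_2\preceq I$, then the determinantal law of $K_2$ stochastically dominates that of $K_1$. By [16], the two random sets can then be coupled to be nested.

Our kernels commute and increase with $t$. Gluing couplings and using compactness, we obtain nested sets $S_t\sim\mathcal D_t$ for all rational $t>0$.

Let $\tau_j=\inf\{t:j\in S_t\}$, with $\inf\emptyset=\infty$. For finite $t$, the set $\{j:\tau_j\le t\}=\bigcap_{t'>t}S_{t'}$ has law $\mathcal D_t$ by continuity. For $t=\infty$, the set $\{j:\tau_j\le t\}$ contains every feature. In both cases its expected projection is $Q(t,\dots,t)$.

Set $p_j=\inf\{b:t(b)\ge\tau_j\}$. By right-continuity, $p_j\le b$ if and only if $\tau_j\le t(b)$. Hence the expected gain agrees with that of the schedule at every bid. The payments agree because (2) is linear in $G$. ∎

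## B Upper Bounds

Let the possible values be $b_1<\dots<b_K$, and fix a schedule. Put $Q_0=0$, and for $1\le k\le K$ put
$$Q_k=Q(y(b_k)),\qquad A_k=\mathbb E\big[\eta\eta^\top\mathbf 1\{\mu\ge b_k\}\big],\qquad \nu(b_k)=\operatorname{tr}\big(A_k(Q_k-Q_{k-1})\big)\ge0 .$$
Since $G$ is nonnegative and nondecreasing, the integral in (2) at $b=b_k$ is at least $\sum_{i<k}(b_{i+1}-b_i)G(b_i)$. Summing by parts and averaging over buyers gives
$$\text{revenue}\le\sum_kb_k\,\nu(b_k)=W(\nu). \tag{4}$$

Equality holds for price lists with entries in $\{b_1,\dots,b_K,\infty\}$. Rounding prices up to this set leaves every $Q_k$ unchanged. Hence $\mathrm{Rev}_{\rm price}$ is a maximum over finitely many lists.

*Proof of Theorem 5.2(1).* The single price $b_t$ earns $b_t\operatorname{tr}A_t$, which is at least $b_t\,\nu[b_t,\infty)$ because $A_1\succeq\dots\succeq A_K$.

Now let $s<t$. By Lemma A.1, there is a random set $S$ with $\mathbb EP_S=Q_{t-1}$. Price the features in $S$ at $b_s$ and all others at $b_t$. The expected revenue is
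$$b_s\operatorname{tr}(A_sQ_{t-1})+b_t\operatorname{tr}\big(A_t(I-Q_{t-1})\big)\ \ge\ b_s\,\nu[b_s,b_t)+b_t\,\nu[b_t,\infty),$$
again because the $A_k$ decrease. Thus $\mathrm{Rev}_{\rm price}\ge R(\nu)$, and (4) completes the proof. ∎

*Proof of Theorem 5.3(1).* We have $\nu(b_k)\le\operatorname{tr}(A_k)\operatorname{tr}(Q_k-Q_{k-1})$ and $\operatorname{tr}Q_K\le M$. Therefore $W(\nu)\le M\max_kb_k\operatorname{tr}A_k$. ∎

## C From Regression to Spanning Trees

In this appendix the network is fixed, and all limits are taken as $\lambda\to\infty$.

For $c\in\mathbb R^{D+1}$, the *$c$-weight* of an edge $e$ of colour $d$ is $w_e+c_d$. Prior edges keep their weights. A spanning tree is *$c$-maximal* if it has the largest total $c$-weight.

**Lemma C.1 (Noisy Features).** *Give each feature of colour $d$ the precision $\lambda^{2c_d}$. Let $v$ be a terminal, and consider the network without the prior edge of $v$.*

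1. *If some path from $v$ to $\bot$ has all $c$-weights at least $1$, then the gain for $\xi_v$ tends to $1$.*
2. *If some cut separating $v$ from $\bot$ has all $c$-weights at most $-1$, then this gain tends to $0$.*

*Proof.* The matrices $O_d$ are orthogonal, so we may compute (1) from the measurements $F_e$. Write $Q=I-(I+A)^{-1}$ in the coordinates $\xi_u$. For $x\in\mathbb R^V$, put $\phi_u=\lambda^{-\tilde w_u}x_u$ and $\phi_\bot=0$. Then
$$x^\top(I+A)x=\sum_{e=uu'}\kappa_e(\phi_u-\phi_{u'})^2,$$
where $\kappa_e=\lambda^{2(\tilde w_e+c_d)}$ for an edge of colour $d$, and $\kappa_e=\lambda^{2\tilde w_e}$ for a prior edge.

The reciprocal of $((I+A)^{-1})_{vv}$ is the minimum of this form subject to $x_v=1$. That minimum is $1+\lambda^{-2\tilde w_v}\kappa$, where $\kappa$ is the effective conductance between $v$ and $\bot$ without the prior edge of $v$.

Let $m$ be the number of edges. In case 1, $\kappa\ge\lambda^2/m$. In case 2, $\kappa\le m\lambda^{-3/2}$. Both claims follow because $0<\tilde w_v\le1/4$. ∎

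The *count vector* of a set of features, or of a tree, records how many of its elements have each colour. If some spanning tree has count vector $k$, let $T_k$ be the one of largest $\tilde w$-weight.

The tree $T_k$ is unique. It also has the largest $w$-weight among trees with count vector $k$, because the perturbations sum to less than one. We say that a tree *reveals* a node if it omits that node's prior edge.

**Lemma C.2 (Noiseless Features).** *Let $S$ be a set of features with count vector $k$. For large $\lambda$, the set $S$ is linearly independent if and only if $T_k$ exists. In that case, $\|P_S\xi_u\|^2$ tends to $1$ if $T_k$ reveals $u$, and to $0$ otherwise.*

*Proof.* Write the features and the measurements as rows in the coordinates $\xi_u$. Then $X=OF$, where $O$ is block diagonal with blocks $O_d$. For $J\subseteq V$ with $|J|=|S|$, Cauchy–Binet gives
$$\det X_{S,J}=\sum_E\det O_{S,E}\,\det F_{E,J},$$
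where $E$ ranges over sets of $|S|$ coloured edges.

The first factor does not depend on $\lambda$. It is nonzero exactly when $E$ has count vector $k$.

The second factor is a scaled minor of an incidence matrix. It is nonzero exactly when $E$, together with the prior edges of $V\setminus J$, forms a spanning tree $T$. In that case it equals
$$\pm\lambda^{\tilde w(T)-\sum_{u\in V}\tilde w_u}.$$

If no tree has count vector $k$, all these minors vanish. Otherwise the tree $T_k$ contributes a strictly larger power of $\lambda$ than any other. The minor whose index set $J$ consists of the nodes revealed by $T_k$ then dominates all the others. The claim follows from
$$\|P_S\xi_u\|^2=\frac{\sum_{J\ni u}(\det X_{S,J})^2}{\sum_J(\det X_{S,J})^2}.\qquad∎$$

**Lemma C.3 (Monotone Shifts).** *Suppose that $k\le k'$ coordinatewise and that $T_k$ and $T_{k'}$ exist. Then there are $c\le c'$ such that $T_k$ is $c$-maximal and $T_{k'}$ is $c'$-maximal.*

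*Proof.* The intersection of two matroid base polytopes is integral [10]. Hence the spanning tree polytope remains integral when the count vector is prescribed. Linear programming duality, applied to the count constraints, gives $c$ and $c'$ with the required maximality. We order them by Topkis's argument [17].

Let $\Phi(c)$ be the largest $c$-weight of a spanning tree. By the greedy algorithm, for all large $r$,
$$\Phi(c)=\int_{-r}^\infty\operatorname{rank}\{e:\text{the $c$-weight of $e$ exceeds }\tau\}\,d\tau-r|V|.$$
The graphic rank is submodular, so $\Phi(c\vee c')+\Phi(c\wedge c')\le\Phi(c)+\Phi(c')$.

Put $\Delta=(c-c')_+$, so that $c\vee c'=c'+\Delta$ and $c\wedge c'=c-\Delta$. Testing with $T_k$ gives $\Phi(c-\Delta)\ge\Phi(c)-\langle k,\Delta\rangle$. Therefore
$$\Phi(c'+\Delta)\le\Phi(c')+\langle k,\Delta\rangle\le\Phi(c')+\langle k',\Delta\rangle .$$
The right side is the $(c'+\Delta)$-weight of $T_{k'}$. We may therefore replace $c'$ by $c\vee c'$. ∎

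**The Reveal Order of a Price List.** Sort the features by price, including those of infinite price. Discard each feature that lies in the span of its predecessors. The *prefixes* of the remaining sequence are independent sets, and the last prefix spans the whole space.

We say that a prefix with count vector $k$ reveals the nodes that $T_k$ reveals. A prefix of size $i$ reveals exactly $i$ nodes. By Lemma C.2, the revealed sets are nested, so the nodes are revealed one at a time.

Let $\pi_v$ be the price of the feature that reveals terminal $v$. It is nondecreasing along the reveal order, and
$$\text{the payment of buyer }v\ \longrightarrow\ \begin{cases}\pi_v&\text{if }\pi_v\le\mu_v,\\0&\text{otherwise.}\end{cases} \tag{5}$$
The convergence is uniform over the finitely many price lists identified in Appendix B.

## D What a Price List Can Reveal

We now use the network of Section 4.2.

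**Lemma D.1 (Spacing).**

1. *Let $j<\ell$. If $u$ and $v$ lie in different blocks of depth $\ell$, then $|(\theta_\ell-\theta_j)(u)-(\theta_\ell-\theta_j)(v)|\ge10n$.*
2. *Every value of $\theta_{d+1}-\theta_d$ is at distance at least $10n$ from every wall position of depth $d$. If $u<v$ lie in different children of a block of depth $d$, then some such position $\omega$ satisfies*
$$(\theta_{d+1}-\theta_d)(u)<\omega<(\theta_{d+1}-\theta_d)(v).$$

*Proof.* For part 1, assume $u<v$. The difference of the two values is a multiple of $100n^2$ plus
$$10n\sum_{j<i\le\ell}\big(\lfloor v/n_i\rfloor-\lfloor u/n_i\rfloor\big).$$
This term lies in $[10n,20n^2]$, because $\sum_i1/n_i<2$. Part 1 follows.

For part 2, number the children of a block from $0$. On child $i$, the function $\theta_{d+1}-\theta_d$ equals $100n^2n_{d+1}i$ plus a number in $[0,10n^2]$. Comparing this with the wall positions gives both claims. ∎

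Let $B$ be a block of depth $d$. For $j\le d$, write $\theta_j(B)$ for the common value of $\theta_j$ on $B$. We call $c$ *centred at $B$* if $|c_j-\theta_j(B)|\le n$ for all $j\le d$.

We use two standard properties of a maximal spanning tree. An edge outside the tree is no heavier than any edge on the tree path between its endpoints. An edge that is strictly lightest on some cycle is outside the tree.

**Lemma D.2 (Separating Two Terminals).** *Let $u<v$ lie in a block $B$ of depth $d<D$. If a $c$-maximal tree reveals $u$ but not $v$, then $c$ is centred at $B$ and*
$$\theta_{d+1}(u)-n\le c_{d+1}\le\theta_{d+1}(v)+n .$$

*Proof.* All edges on the tree path from $u$ to $\bot$ have nonnegative $c$-weight. The path therefore uses no prior edge. It consists of rails $0,\dots,\ell-1$ and rung $\ell$ of the ladder of $u$, for some $\ell$. On the other hand, no path from $v$ to $\bot$ has all its $c$-weights positive, since the prior edge of $v$ is in the tree.

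Each edge of colour at most $d$ is strictly heavier in the ladder of $v$ than in the ladder of $u$. Hence $\ell\ge d+1$. The path from $u$ thus contains an edge of every colour $j\le d+1$, which gives $c_j\ge\theta_j(u)-n$ for these $j$.

It also follows that rails $0,\dots,d$ of $v$ have positive $c$-weight. Rungs $0,\dots,d+1$ of $v$ must then have nonpositive $c$-weight. This gives $c_j\le\theta_j(v)+n$ for $j\le d+1$. ∎

**Lemma D.3 (Walls Cannot Be Crossed).** *Let $v_1<v_2<v_3<v_4$ lie in a block $B$ of depth $d<D$, with $v_2$ and $v_3$ in different children of $B$. There are no prefixes $S\subseteq S'$ such that $S$ reveals $v_1$ but not $v_2$, and $S'$ reveals $v_3$ but not $v_4$.*

*Proof.* Suppose that such prefixes exist, and let $T$ and $T'$ be their trees. Choose $c\le c'$ by Lemma C.3. By Lemma D.2, both $c$ and $c'$ are centred at $B$, and
$$c_{d+1}\le\theta_{d+1}(v_2)+n,\qquad c'_{d+1}\ge\theta_{d+1}(v_3)-n .$$
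We show that $T'$ has fewer edges of colour $d$ than $T$, which contradicts $S\subseteq S'$.

The gadgets share only $\bot$, so both trees restrict to maximal trees of each gadget. Since $0\le\theta_d\le120n^3$, every edge of colour $d$ is strictly heavier than every hidden prior edge, under both $c$ and $c'$. Edges of colour $d$ occur in three kinds of gadget.

*Walls of depth $d$.* Put $s=c_{d+1}-c_d$ and $s'=c'_{d+1}-c'_d$. Then
$$s\le(\theta_{d+1}-\theta_d)(v_2)+2n,\qquad s'\ge(\theta_{d+1}-\theta_d)(v_3)-2n .$$
By Lemma D.1(2), some wall position satisfies $s<\omega<s'$. All $4n_d$ nodes of that wall use colour $d$ in $T$ and colour $d+1$ in $T'$. Since $s<s'$, no wall node of depth $d$ changes in the opposite direction. These walls therefore lose at least $4n_d$ edges of colour $d$.

*Walls of depth $d-1$, if $d\ge1$.* Both $c_d-c_{d-1}$ and $c'_d-c'_{d-1}$ are within $2n$ of $(\theta_d-\theta_{d-1})(B)$. By Lemma D.1(2), the two trees agree on these walls.

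*Ladders.* Call a terminal $v$ *exceptional* if $v\in B$, or if for some $\ell>d$,
$$|(c_\ell-c_d)-(\theta_\ell-\theta_d)(v)|\le4n. \tag{6}$$
By Lemma D.1(1), the terminals satisfying (6) for a given $\ell$ lie in one block of depth $\ell$. So there are at most $n_d+\sum_{\ell>d}n_\ell<2n_d$ exceptional terminals. Each ladder has two edges of colour $d$, so the exceptional ladders gain fewer than $4n_d$ such edges.

It remains to show that the other ladders gain none. Let $v$ be non-exceptional, and let $f$ be an edge of colour $d$ in its ladder. Let $g$ be another edge of this ladder, possibly a prior edge, whose $c$-weight is at least that of $f$. We claim that $g$ is strictly heavier than $f$ under $c'$. The edge $g$ cannot be a hidden prior edge, so there are four cases.

- *$g$ has colour $d$.* The two weights differ by $n+1$, whatever the shift.
- *$g$ is the prior edge of $v$.* Since $v\notin B$, we have $d\ge1$. Under both shifts, the weight of $f$ is within $2n$ of $\theta_d(B)-\theta_d(v)$. This number has absolute value at least $10n$, by Lemma D.1(1) with $j=0$. So the weight of $f$ has the same strict sign under both shifts.
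- *$g$ has colour $j<d$.* Under both shifts, the weight of $f$ minus that of $g$ is within $4n$ of $(\theta_d-\theta_j)(B)-(\theta_d-\theta_j)(v)$. This number has absolute value at least $10n$, so the comparison is again strict and unchanged.
- *$g$ has colour $\ell>d$.* Under $c$, the weight of $g$ minus that of $f$ is nonnegative and is within $2n$ of $(c_\ell-c_d)-(\theta_\ell-\theta_d)(v)$. Since (6) fails, this difference of weights exceeds $2n$. It stays positive under $c'$, because $c'_\ell\ge c_\ell$ and $c'_d\le c_d+2n$.

This proves the claim. If $f\notin T$, then $f$ closes a cycle in $T$ whose other edges are at least as heavy under $c$. By the claim, $f$ is strictly lightest on that cycle under $c'$, so $f\notin T'$.

Adding the contributions of the three kinds of gadget gives the contradiction. ∎

**Lemma D.4.** *In the reveal order of any price list, every increasing subsequence of terminals has length at most $2D+1$.*

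*Proof.* Suppose that $u_1<\dots<u_m$ lie in a block of depth $d<D$ and are revealed in this order. Then $u_2,\dots,u_{m-1}$ lie in one child of the block. Otherwise Lemma D.3 would be contradicted by $u_1,u_2,u_{m-1},u_m$ and the prefixes that first reveal $u_1$ and $u_{m-1}$. A block of depth $D$ has one terminal, so induction on the depth gives the bound. ∎

## E Lower Bounds

**Lemma E.1.** *Under $y^*$, the payment of each buyer $v$ tends to $\mu_v$ as $\lambda\to\infty$.*

*Proof.* Fix a terminal $t$ and put $c_d=\theta_d(t)$. If $v\ne t$, let $j\ge1$ be the first depth at which the blocks of $v$ and $t$ differ. Then $|\theta_j(t)-\theta_j(v)|\ge10n$ by Lemma D.1(1). Consider the $c$-weights in the ladder of $v$.

- If $v=t$, all rails and rung $D$ have weight $v+1\ge1$.
- If $v<t$, rails $0,\dots,j-1$ have weight $v+1$, and rung $j$ has weight at least $9n$.
- If $v>t$, consider the edges leaving $\{z_0,\dots,z_j\}$, other than the prior edge of $v$. They are rungs of weight $v-n\le-1$, edges of colour $j$ and weight at most $-9n$, and hidden prior edges.

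By Lemma C.1, the gain of buyer $v$ tends to $\mathbf 1\{v\le t\}$. Her gain at bid $b$ therefore tends to $\mathbf 1\{b\ge\mu_v\}$, and (2) gives the claim. ∎

For a given price list, call a terminal $v$ *paying* if $\pi_v\le\mu_v$.

*Proof of Theorem 5.3(2).* For $h\ge1$, take
$$n=2^h,\qquad D=\lceil\log_2(h+1)\rceil,\qquad n_d=2^{\max(0,\;h+1-2^d)} .$$
Then $n_d^2/n_{d+1}\le2n$ for $d<D$. By (3), there are at most $n(18D+1)$ features.

Give buyer $v$ the value $2^v$ and the probability $2^{-v}/\zeta$, where $\zeta$ is the normalizing constant. The surplus is $n/\zeta$. By Lemma E.1, the revenue of $y^*$ tends to this surplus.

Fix a price list. For each paying terminal $v$, let $m(v)$ be the smallest paying terminal revealed no earlier than $v$. Then
$$m(v)\le v,\qquad \pi_v\le\pi_{m(v)}\le2^{m(v)} .$$
Each value of $m$ is smaller than every paying terminal revealed after it. The distinct values of $m$ therefore form an increasing subsequence of the reveal order. By Lemma D.4, there are at most $2D+1$ of them.

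By (5), the terminals with $m(v)=u$ contribute at most $\sum_{v\ge u}2^{u-v}/\zeta\le2/\zeta$ to the limiting revenue. Hence
$$\limsup_{\lambda\to\infty}\mathrm{Rev}_{\rm price}\le(4D+2)/\zeta .$$
For large $\lambda$, the schedule $y^*$ thus earns at least $99\%$ of the surplus and at least $\frac{n}{4D+3}\mathrm{Rev}_{\rm price}$.

Given $M$, choose the largest $h$ with $n(18D+1)\le M$. Add features independent of everything else until there are exactly $M$. Then $D=O(\log\log M)$ and $n=\Omega(M/\log\log M)$, which proves the theorem. ∎

*Proof of Theorem 5.2(2).* By continuity and homogeneity, there is a probability measure $\nu$ on $\mathcal B$ with rational masses such that $W(\nu)/R(\nu)>\Gamma(\mathcal B)-\delta$.

Take $D=1$, and let $n$ be a large multiple of the denominators of these masses. Choose $\mu_0\le\dots\le\mu_{n-1}$ with empirical distribution $\nu$, and make the buyers equally likely. The schedule $y^*$ has two levels. By Lemma E.1, its revenue tends to the surplus $W(\nu)$.

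Fix a price list with at least one paying terminal, and let $v_1$ be the smallest one. Every paying terminal revealed no later than $v_1$ has value at least $\mu_{v_1}$ and limiting payment at most $\mu_{v_1}$.

Let $U$ be the set of paying terminals revealed after $v_1$. If $|U|\le1$, the limiting revenue is at most $R(\nu)+\max\mathcal B/n$.

Otherwise, let $v_2<v_3$ be the two smallest members of $U$. Every other $v_4\in U$ is revealed before $v_3$. If it were not, the prefixes that first reveal $v_1$ and $v_3$ would contradict Lemma D.3. So every member of $U\setminus\{v_2\}$ has value at least $\mu_{v_3}$ and limiting payment at most $\pi_{v_3}\le\mu_{v_3}$.

Thus every buyer other than $v_2$ pays at most what she is charged in Definition 3.3 with $p=\mu_{v_1}$ and $p'=\mu_{v_3}$. In both cases,
$$\limsup_{\lambda\to\infty}\mathrm{Rev}_{\rm price}\le R(\nu)+\frac{\max\mathcal B}{n}.$$
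Taking $n$ large and then $\lambda$ large completes the proof. ∎

*Proof of Corollary 5.1.* By Theorem 5.2, it suffices to compute the suprema of $\Gamma(\mathcal B)$. Put $h(p)=p\,\nu[p,\infty)$, so that $\max h\le R(\nu)\le2\max h$.

*Number of values.* For distinct $b,b'\in\mathcal B$, we have $R(\nu)\ge b\,\nu(b)+b'\nu(b')$. Averaging over pairs gives $\Gamma(\mathcal B)\le K/2$ when $|\mathcal B|=K$. Smaller sets are covered because $\Gamma$ is monotone under inclusion.

Conversely, put mass $\rho^{-k}$ on $\rho^k$ for $k=1,\dots,K$. Then $W(\nu)=K$ and $R(\nu)\le2\rho/(\rho-1)$. Let $\rho\to\infty$.

*Range of values.* Let $\mathcal B=\{1,\rho,\dots,\rho^m\}$ with $\rho^m=H$, and choose $\nu$ so that $\nu[b,\infty)=1/b$ on $\mathcal B$. Then $R(\nu)\le2$. Moreover $W(\nu)=1+m(1-1/\rho)$, which tends to $1+\ln H$ as $m\to\infty$.

Conversely, let $\mathcal B\subset[1,H]$, and put $J=\int_1^Hh(p)\,dp/p$. Then $W(\nu)=h(1)+J\le R(\nu)+J$. Prices outside $\mathcal B$ can be rounded up, so for all $p>0$ and $r>1$,
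$$h(p)+(1-1/r)\,h(rp)=p\,\nu[p,rp)+rp\,\nu[rp,\infty)\le R(\nu).$$
Integrating against $dp/p$ over $[1/r,H]$ gives
$$(2-1/r)\,J\le R(\nu)\,(\ln H+\ln r).$$
Taking $r=\ln H$ yields $\Gamma(\mathcal B)\le(\frac12+o(1))\ln H$. ∎
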